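# A Short Proof of the Complexity of Enhanced Plate Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cozman and Mauá showed that inference in enhanced plate models is #EXP[1]-equivalent. We give a short, self-contained proof. It stores the even configurations of a Turing machine in one group of plates and the odd configurations in another, so that no parameterized variable has to be compared with itself. Hardness holds already with two-element domains and a single existential aggregation.

## 1 Introduction

A plate model describes a Bayesian network by drawing each repeated piece only once. In an *enhanced* plate model, a node may also aggregate the many copies of a parent. Cozman and Mauá proved that inference in such models is #EXP[1]-equivalent when variables are binary and aggregation is by existential quantification [1, Theorem 4]. This paper gives a simpler proof of that theorem.

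The obstacle to a hardness proof is that a parameterized variable always carries the same logical variables. If $C(t)$ describes a machine at time $t$, we cannot write $C(t')$ beside it to say what happens next. Direct encodings of Turing machines in richer languages, such as probabilistic logic programs [2], do not face this restriction.

The proof in [1] gets around it by duplication. It passes from machines to domino tilings, through a parsimonious reduction stated there without proof. It then builds two tori with random coordinates, ties them together with axioms, and divides by a factorial to discount relabelings.

Dependency quantified Boolean formulas (DQBF) [3] have the same restriction, and they offer the shortest alternative route that we know of. Chen et al. [4] encode a computation as a function, construct a circuit that checks pairs of its entries, and introduce two copies of the function with a constraint making them equal. Fung et al. [5] show that counting the solutions of a DQBF is #EXP-complete. One could translate these results into plates, but the intermediate problem and the duplication would remain inside the citations.

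We observe that duplication is unnecessary. *A step of a computation always joins an even time to an odd time.* If even and odd configurations are kept in different variables, every step relates two different variables, which plates allow. Each bit of the computation is then a single fair coin, and the constraint on the coins is just the definition of an accepting computation. We need no intermediate complete problem, no consistency constraint between copies, and no correction for symmetries.

The ingredients have precedents. Describing a computation by Boolean variables for state, head and tape goes back to Cook [6]. Handling even and odd steps separately is the device behind the description of computations as an intersection of two context-free languages, due to Hartmanis [7]. Reading a logical variable as a bit through a unary predicate appears in [5, Theorem 8]. Our upper bound grounds the model as in [1], with the details supplied. Our contribution is to use the even/odd split to overcome the restriction on logical variables.

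We give definitions in Section 2 and the proof in Section 3.

## 2 Enhanced plate models

We use the language of [1]. Each *logical variable (logvar)* corresponds to a plate and has a finite domain, given as an explicit list. Each *parameterized variable (parvariable)* $X$ has a fixed tuple $\mathsf{logvar}(X)$ of logvars. Every instantiation of this tuple yields a random variable with values in $\{0,1\}$, called a *grounding* of $X$.

An *enhanced plate model* is a directed acyclic graph of parvariables in which each $X$ has a template of one of two kinds:

- A *table* of rational probabilities $\mathbb P(X\mid \mathrm{pa}(X))$. This requires $\mathsf{logvar}(Y)\subseteq\mathsf{logvar}(X)$ for every parent $Y$.
- An *aggregation* $X=\varphi$. Here $\varphi$ is built from the parents by connectives and quantifiers, and its free logvars lie in $\mathsf{logvar}(X)$. Each parent occurs only with its own tuple of logvars.

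The basic aggregation is $X=\exists u\,Y$, and the others abbreviate combinations of it with deterministic tables. Templates cannot name domain elements or test logvars for equality. A model with tables only is *classic*.

The model denotes a Bayesian network on the groundings. An assignment $\omega$ to all groundings has probability $\prod_v\theta_v(\omega)$, where $\theta_v(\omega)$ is the probability that the template gives to the value of the grounding $v$, given the values of its parents. For an aggregation this factor is 0 or 1.

An *inference* takes a model, its domains, and two sets $\mathbf Q$ (query) and $\mathbf E$ (evidence) of assignments to groundings, with $\mathbb P(\mathbf E)>0$. It returns $\mathbb P(\mathbf Q\mid\mathbf E)$.

## 3 The complexity of enhanced plate models

A function is in #EXP if it counts the accepting computations of a nondeterministic Turing machine that runs in time $2^{\mathrm{poly}}$. We use machines with one tape, with cells $0,1,2,\dots$, whose head never tries to leave the tape. This loses no generality: the usual simulation of several tapes adds only deterministic steps, so it preserves the count.

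Following [1], a problem is *#EXP[1]-equivalent* if it meets two conditions.

- *Pertinence:* its answer is $h(y)$, where $y$ is the result of one call to a #EXP oracle and $h$ takes time polynomial in the length of $y$.
- *Hardness:* every function in #EXP reduces to it.

Since a probability is not a count, the reduction must rescale its answer. As in [1], it builds one inference in polynomial time and multiplies the result by an explicit factor. Our factor is a power of two.

**Theorem 1.** *Inference in enhanced plate models is #EXP[1]-equivalent. In particular, for each $f\in\#\mathsf{EXP}$, a polynomial-time algorithm maps every word $w$ to an inference and an integer $K$, written in binary, such that*
$$f(w)=2^K\,\mathbb P(\mathbf Q\mid\mathbf E).$$
*The model produced has domains $\{0,1\}$, table entries in $\{0,\frac12,1\}$, and only one aggregation, which is existential.*

*Proof.* **Pertinence.** The number $m$ of groundings is at most exponential in the input length. Let $D$ be the product of the denominators in the tables. Each $D\theta_v(\omega)$ is an integer between 0 and $D$. It can be computed in exponential time, evaluating quantifiers by exhaustive search.

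For a set $\mathbf S$ of assignments, consider the machine that guesses $\omega$ and an integer $g_v\in\{1,\dots,D\}$ for each grounding $v$. It accepts if $\omega$ agrees with $\mathbf S$ and $g_v\le D\theta_v(\omega)$ for all $v$. Its number of accepting computations is
$$\sum_{\omega\text{ agreeing with }\mathbf S}\ \prod_v D\theta_v(\omega)=D^m\,\mathbb P(\mathbf S).$$

Put $\alpha=D^m\mathbb P(\mathbf Q,\mathbf E)$ and $\beta=D^m\mathbb P(\mathbf E)$. Then $y=\beta^2+\alpha$ is a #EXP function of the input: either run the machine for $\mathbf E$ twice and accept if both runs do, or run the machine for $\mathbf Q\cup\mathbf E$ once. Since $0\le\alpha\le\beta$, we have $\beta=\lfloor\sqrt y\rfloor$ and $\alpha=y-\beta^2$. So the answer $\alpha/\beta$ is computable from $y$ in time polynomial in its length.

**Hardness.** Fix a machine that computes $f$. Let $q_0$ be its initial state and $q_{\rm acc}$ its accepting state, in which it halts. Let $\Delta$ be its set of transitions, where $(p,a,q,b,d)$ means: in state $p$, reading $a$, enter state $q$, write $b$, and move by $d\in\{-1,0,1\}$. Name the states and symbols by strings of $k$ bits.

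Given $w=w_0\cdots w_{|w|-1}$, choose $n\geq1$, polynomial in $|w|$, such that $N=2^n$ exceeds both $|w|$ and the time bound. The head then stays in cells $0,\dots,N-1$. Add to $\Delta$ the idle transition $(q_{\rm acc},a,q_{\rm acc},a,0)$ for each symbol $a$.

A *configuration* consists of any $k$ bits for the state, $n$ bits for the head position, and $k$ bits for each of the $N$ cells. Write $c\vdash c'$ if a transition in $\Delta$ turns $c$ into $c'$. A *history* is any sequence $c_0,\dots,c_{2N-1}$ of configurations, so it is a string of
$$K=2N(k+n+kN)$$
bits. A history is *accepting* if

1. $c_0$ is the initial configuration on $w$;
2. $c_t\vdash c_{t+1}$ for all $t<2N-1$;
3. the state of $c_{2N-1}$ is $q_{\rm acc}$.

Two successive configurations determine the transition between them. Accepting histories therefore correspond one-to-one to accepting computations, padded by repeating the last configuration. There are exactly $f(w)$ of them. We build a model that draws a history uniformly and tests conditions 1–3.

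*Drawing a history.* Take three disjoint tuples $x_0,x_1,z$ of $n$ logvars each, all with domain $\{0,1\}$. We read an instantiation of a tuple as a number in $\{0,\dots,N-1\}$. For $i=0,1$, introduce vectors of root parvariables
$$S_i(x_i),\qquad H_i(x_i),\qquad T_i(x_i,z),$$
of lengths $k$, $n$ and $k$, with each component equal to 1 with probability $1/2$. They give the state, the head position, and the symbol in cell $z$ of the configuration $c_{2x_i+i}$ (Figure 1). Their groundings are exactly the $K$ bits of a history.

$$
\begin{array}{lcccccccc}
S_0,H_0,T_0:\quad & c_0 & & & & c_2 & & & \cdots\\
 & & \searrow & & \nearrow & & \searrow & & \\
S_1,H_1,T_1:\quad & & & c_1 & & & & c_3 & \cdots
\end{array}
$$

**Fig. 1.** Every step of the machine crosses between the two families of parvariables.

For each of the $3n$ logvars $u$, add a root $B_u(u)$, also equal to 1 with probability $1/2$. Take as evidence
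$$\mathbf E=\{B_u(0)=0,\ B_u(1)=1 : u\text{ a logvar}\},$$
which has probability $2^{-6n}>0$. Distinct ground roots are independent, so the history is still uniform given $\mathbf E$.

Let $\zeta$ be the vector of the $B_u$ with $u$ in $z$. Let $\tau_i$ be the vector of the $B_u$ with $u$ in $x_i$, extended by the constant $i$ as least significant bit. Given $\mathbf E$ we have $B_u(u)=u$, so these vectors spell the cell and the times:
$$\zeta=z,\qquad \tau_i=2x_i+i.$$

*Testing the history.* For bit vectors $U,V$ of equal length, $U=V$ abbreviates $\bigwedge_r(U_r\leftrightarrow V_r)$. With bit 0 the least significant, $U=V+1$ (without wraparound) abbreviates
$$\bigvee_r\Big(U_r\wedge\neg V_r\wedge\bigwedge_{s<r}(\neg U_s\wedge V_s)\wedge\bigwedge_{s>r}(U_s\leftrightarrow V_s)\Big),$$
and $U=V-1$ means $V=U+1$. We omit logvars, since each parvariable always carries its own. For $(i,j)\in\{(0,1),(1,0)\}$, define

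$$
\begin{aligned}
\mathsf{Input}&:=\bigwedge_{r<|w|}(\zeta=r\to T_0=w_r)\ \wedge\ \Big(T_0=\text{blank}\ \vee\bigvee_{r<|w|}\zeta=r\Big),\\
\mathsf{Start}&:=(\tau_0=0)\to(S_0=q_0\wedge H_0=0\wedge\mathsf{Input}),\\
\mathsf{Move}_{ij}&:=\bigvee_{(p,a,q,b,d)\in\Delta}(S_i=p\wedge T_i=a\wedge S_j=q\wedge T_j=b\wedge H_j=H_i+d),\\
\mathsf{Step}_{ij}&:=(\tau_j=\tau_i+1)\to\big((\zeta=H_i\to\mathsf{Move}_{ij})\wedge(\zeta\ne H_i\to T_j=T_i)\big),\\
\mathsf{Accept}&:=(\tau_1=2N-1)\to(S_1=q_{\rm acc}).
\end{aligned}
$$

Complete the model with
$$
\begin{aligned}
\mathsf{Fault}(x_0,x_1,z)&=\neg(\mathsf{Start}\wedge\mathsf{Step}_{01}\wedge\mathsf{Step}_{10}\wedge\mathsf{Accept}),\\
\mathsf{Error}&=\exists x_0,x_1,z\ \ \mathsf{Fault}(x_0,x_1,z).
\end{aligned}
$$

The definition of $\mathsf{Fault}$ is a Boolean formula in the roots, with $O(n^2+n|w|)$ unary and binary connectives. Give each connective its own parvariable, carrying all $3n$ logvars, with a deterministic table on at most two parents. This yields a legal model in polynomial time, and $\mathsf{Error}$ is its only aggregation. (If an aggregation may bind only one logvar, write $\mathsf{Error}$ as a chain of $3n$ of them.)

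*Counting.* Assume $\mathbf E$. The formula $\mathsf{Start}$ holds at all instantiations exactly when condition 1 holds, and $\mathsf{Accept}$ does exactly when condition 3 holds.

For condition 2, take $t<2N-1$, and put $i=t\bmod 2$ and $j=1-i$. Exactly one instantiation of $(x_0,x_1)$ has $\tau_i=t$ and $\tau_j=t+1$. There, as $z$ ranges over the cells, $\mathsf{Step}_{ij}$ says that a transition is applied at the one cell under the head and that all other cells are unchanged. This is the definition of $c_t\vdash c_{t+1}$. Every instance of $\mathsf{Step}_{01}$ or $\mathsf{Step}_{10}$ with a true premise arises from some such $t$.

Hence $\mathsf{Error}=0$ exactly when the history is accepting. With $\mathbf Q=\{\mathsf{Error}=0\}$, we obtain
$$\mathbb P(\mathbf Q\mid\mathbf E)=f(w)/2^K.\qquad\square$$

The reduction in [1] asks for the unconditional probability of one node. Ours can be put in that form by allowing further aggregations.

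**Corollary 1.** *Inference remains #EXP-hard with domains $\{0,1\}$, no evidence, and a query on a single parvariable without logvars.*

*Proof.* Add the parvariables
$$G=\bigwedge_u\big((\exists u\,B_u(u))\wedge(\exists u\,\neg B_u(u))\big),\qquad A=G\wedge\neg\mathsf{Error}.$$
We have $G=1$ exactly when $B_u(0)\ne B_u(1)$ for all $u$, which has probability $2^{-3n}$. Every such assignment to the groundings of the $B_u$ becomes $\mathbf E$ after we swap the two domain elements of some logvars. Templates do not name elements, so these swaps preserve the distribution and the value of $\mathsf{Error}$. Therefore $\mathbb P(\mathsf{Error}=0\mid G=1)=f(w)/2^K$, and $f(w)=2^{K+3n}\,\mathbb P(A=1)$. $\square$

## 4 Conclusion

Plates cannot compare two groundings of one parvariable directly, but simulating a Turing machine does not require such a comparison. Once even and odd times are kept apart, a classic plate model can draw a history and mark each place where it fails to be an accepting computation. One existential node then detects whether any mark exists. That node takes inference from the #P[1]-equivalence of classic plates [1, Theorem 1] to #EXP[1]-equivalence.

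The number of plates in our construction grows with the input, as it does in [1]. The argument therefore does not address domain complexity, where the model is fixed.
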